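# A One-Probe Proof of the Error Bound in Probabilistic Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the lower bound of Rish, Brodie, and Ma on the error of *most-likely explanation (MPE)* diagnosis. The setting is a two-layer Bayesian network with $n$ independent binary nodes and $m$ binary tests, or *probes*, that are independent given the nodes. The bound states that the error is at least $1-p^n(\alpha_0+\alpha_1)^m$, where $p$ is the largest prior probability of a node state and $\alpha_k$ is the largest conditional probability of probe outcome $k$. Our proof is a split into two cases: replacing the last outcome by the constant 0 or 1 shows that one probe multiplies the best possible accuracy by at most $\alpha_0+\alpha_1$. No outcome vectors are counted, and neither the binomial theorem nor the optimality of the MPE is used. We also show that, for $n,m\ge1$ and $\alpha_0+\alpha_1>1$, some network meets the bound with equality if and only if $p=1/2$ and $m\le n$.

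## Introduction

A diagnosis can only be as good as the tests behind it. When tests are few or noisy, even unlimited computation will often misidentify the state of a system. In a computer network, for example, faults are located by sending probes along chosen paths, and an operator needs to know how many probes are indispensable.

Rish, Brodie, and Ma (2002) addressed this question with a lower bound on the error of MPE diagnosis in binary two-layer networks. This is their Lemma 1, from which their conditions on the number of probes follow. Their proof treats all the probes together: it bounds a joint probability for each vector of outcomes, groups the vectors by the number of failed probes, and sums over the groups. The bound can also be assembled from general results on *information leakage* (Braun, Chatzikokolakis, & Palamidessi 2009; Espinoza & Smith 2013). We show that it is enough to look at one probe and its two outcomes.

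Specifically, we (1) prove the bound at full strength, directly from the definition of the network; (2) recover the necessary condition on the number of probes and the bound for noisy-AND probes; and (3) determine, when $\alpha_0+\alpha_1>1$, which parameter values allow equality. The original proof is already short, so the simplification is modest. It lies in the steps that are no longer needed.

The next section defines the model, and the section after it contains the proof and its consequences. We then treat the case of equality, and close by comparing the proof with earlier work.

## Background and problem formulation

Let $\mathbf X=(X_1,\dots,X_n)$ be the unobserved node states and $\mathbf T=(T_1,\dots,T_m)$ the observed probe outcomes. Each variable takes the value 0 (failure) or 1 (OK). The nodes are independent, and the probes are independent given the nodes:

$$P(\mathbf x,\mathbf t)=\prod_{i=1}^nP(x_i)\prod_{j=1}^mP(t_j\mid\mathbf x).\tag{1}$$

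Here $P(t_j\mid\mathbf x)$ is an arbitrary conditional distribution that depends on $\mathbf x$ through the *parents* of $T_j$. An example is the *noisy-AND* probe with leak probability $l$ and link probability $q$. It returns 1 with probability $(1-l)q^s$ when $s$ of its parents are faulty, where $q^0=1$.

A *rule* is any function from probe outcomes to state vectors. It is *correct* when its output equals $\mathbf X$, and its *accuracy* is the probability of that event. The MPE rule outputs a vector $\mathbf x^*(\mathbf t)$ maximizing $P(\mathbf x,\mathbf t)$, with ties broken in any fixed way. It is correct exactly on the pairs $(\mathbf x^*(\mathbf t),\mathbf t)$, so its error probability is

$$Err_{MPE}=1-\sum_{\mathbf t}P(\mathbf x^*(\mathbf t),\mathbf t).\tag{2}$$

## Accuracy of diagnosis

**Notation.** Let

$$p=\max_{i,k}P(X_i=k),\qquad \alpha_k=\max_{j,\mathbf x}P(T_j=k\mid\mathbf x)\quad(k=0,1),$$

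and let $S_j$ be the best accuracy of a rule that reads only $T_1,\dots,T_j$.

**Derivation.** A rule that reads nothing outputs a fixed state vector, so $S_0\le p^n$.

Now let $g$ read the first $j\ge1$ probes, and let $g_k$ be the same rule with the constant $k$ in place of $T_j$. Whether $g_k$ is correct depends only on $\mathbf X,T_1,\dots,T_{j-1}$. Given any values of these variables, $T_j=k$ has probability at most $\alpha_k$, since the probes are independent given $\mathbf X$. Hence

$$\begin{aligned}P(g\text{ correct})&=P(g_0\text{ correct},\,T_j=0)+P(g_1\text{ correct},\,T_j=1)\\&\le\alpha_0S_{j-1}+\alpha_1S_{j-1}.\end{aligned}\tag{3}$$

So $S_j\le(\alpha_0+\alpha_1)S_{j-1}$, and no rule on $m$ probes has accuracy above $p^n(\alpha_0+\alpha_1)^m$. ∎

Applied to the MPE rule, this establishes the result in its original form.

**Lemma 1** (Rish, Brodie, & Ma 2002). *In every network of the form (1) with binary nodes and probes,*

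$$Err_{MPE}=1-\sum_{\mathbf t}P(\mathbf x^*(\mathbf t),\mathbf t)\ \ge\ L_{MPE}=1-p^n(\alpha_0+\alpha_1)^m.$$

Consider next a sequence of such networks with $n\to\infty$ and with fixed $p$, $\alpha_0$, $\alpha_1$, and test rate $\kappa=m/n$. Then $L_{MPE}=1-[p(\alpha_0+\alpha_1)^\kappa]^n$. If the bracket is less than 1, the error tends to 1. Vanishing error therefore requires $p(\alpha_0+\alpha_1)^\kappa\ge1$, which for $\alpha_0+\alpha_1>1$ reads

$$\kappa\ge\frac{\log(1/p)}{\log(\alpha_0+\alpha_1)}.$$

For a noisy-AND probe with $r$ parents, the probability of outcome 1 ranges from $(1-l)q^r$ to $1-l$. Substituting $\alpha_1=1-l$ and $\alpha_0=1-(1-l)q^r$ gives the noisy-AND bound.

**Corollary 2** (Rish, Brodie, & Ma 2002). *Suppose that in (1) every node has fault probability $f\le1/2$, and every probe is noisy-AND with $r$ parents, link probability $q$, and leak probability $l$. Then*

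$$Err_{MPE}\ge1-(1-f)^n\bigl(1+(1-l)(1-q^r)\bigr)^m.$$

The derivation used only two properties of the model: $P(\mathbf x)\le p^n$ for every $\mathbf x$, and $P(T_j=k\mid\mathbf X,T_1,\dots,T_{j-1})\le\alpha_k$. Whenever these hold, it applies unchanged to dependent faults, dependent noise, and $m$ probes chosen in response to earlier outcomes.

Starting the recursion at $j$ rather than at 0 also gives $S_m\le(\alpha_0+\alpha_1)^{m-j}S_j$. This limits the benefit of enlarging an existing probe set in terms of that set's actual accuracy.

## Attainability of the bound

This section is not needed for the results above. To study equality, it is convenient to write the bound out over all outcomes:

$$\sum_{\mathbf t}P(\mathbf x^*(\mathbf t),\mathbf t)\ \le\ \sum_{\mathbf t}p^n\alpha_{t_1}\cdots\alpha_{t_m}\ =\ p^n(\alpha_0+\alpha_1)^m.\tag{4}$$

The inequality bounds each factor of (1) separately, as in the original proof. The equality is the distributive law.

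**Proposition 3.** *Fix $n,m\ge1$, $p\in[1/2,1]$, and $\alpha_0,\alpha_1\in[0,1]$ with $\alpha_0+\alpha_1>1$. Some network of the form (1) with these parameters has $Err_{MPE}=L_{MPE}$ if and only if $p=1/2$ and $m\le n$.*

**Proof.** Suppose that (4) holds with equality. Since $p$, $\alpha_0$, and $\alpha_1$ are positive, every factor of every term meets its bound. That is, each coordinate of $\mathbf x^*(\mathbf t)$ has prior probability $p$, and $P(t_j\mid\mathbf x^*(\mathbf t))=\alpha_{t_j}$ for all $j$ and $\mathbf t$.

If two outcome vectors differing at probe $j$ had the same diagnosis $\mathbf x$, we would get

$$\alpha_0+\alpha_1=P(T_j=0\mid\mathbf x)+P(T_j=1\mid\mathbf x)=1,$$

contrary to assumption. The $2^m$ diagnoses are thus distinct, so $m\le n$. Two of them differ at some node. Both states of that node have probability $p$, so $p=1/2$.

Conversely, let $m\le n$ and take uniform priors. Give $T_j$ the single parent $X_j$, with $P(T_j=k\mid X_j=k)=\alpha_k$. Since $1-\alpha_{1-k}<\alpha_k$, this network has the prescribed parameters. Any $\mathbf x$ whose first $m$ coordinates equal $\mathbf t$ has $P(\mathbf x,\mathbf t)=2^{-n}\alpha_{t_1}\cdots\alpha_{t_m}$, so every term of (4) meets its bound. ∎

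## Discussion and conclusions

We have derived the MPE error bound for binary two-layer networks from the two-case split (3). The split also explains the formula: $p^n$ bounds the accuracy of a blind guess, and $\alpha_0+\alpha_1$ bounds the factor gained from each probe.

The closest earlier proof is that of Rish, Brodie, and Ma (2002). It starts from the error formula (2), bounds the maximum of a product of $n+m$ factors for each outcome vector, counts the vectors with a given number of failures, and applies the binomial theorem. Our derivation of the inequality replaces all four steps by (3) and its iteration. Formula (2) appears in Lemma 1 only because it is part of the original statement. The original argument can itself be condensed to (4) by replacing the count with the distributive law. We do not claim to be shorter than that condensed form. Our proof is simpler in that it never forms a sum over $2^m$ outcome vectors or expands a product, and its one step gives the stronger, probe-by-probe conclusion.

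The other route we know goes through min-entropy leakage (Smith 2009) and combines two results. First, observing $\mathbf T$ multiplies the best guessing probability by at most $\sum_{\mathbf t}\max_{\mathbf x}P(\mathbf t\mid\mathbf x)$ (Braun, Chatzikokolakis, & Palamidessi 2009). Second, this quantity is submultiplicative over conditionally independent observations (see Espinoza & Smith 2013; Kawamoto, Chatzikokolakis, & Palamidessi 2017). Recursing on the accuracy itself removes the intermediate quantity and the need for either result.

The ideas behind (3) have precedents. Replacing a leaked bit by a fixed or guessed value is a standard device in cryptography. With the factor 2 in place of $\alpha_0+\alpha_1$, the one-probe inequality is the one-bit case of Lemma 2.2(b) of Dodis *et al.* (2008). The noisy version can be deduced from the formula for conditional maximal leakage of Issa, Wagner, and Kamath (2020). Makur and Singh (2025) also remove nodes one at a time, using couplings, to bound leakage in Bayesian networks. Our contribution is the direct, self-contained use of the two-case argument for the diagnosis bound, together with Proposition 3.

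Proposition 3 concerns exact equality in a finite network, and does not say which test rates suffice for vanishing error. For that question, the converse bounds of group testing (Baldassini, Johnson, & Aldridge 2013; Johnson 2017) are a natural point of comparison. It would be useful to know whether an equally short argument can account for the limits that network topology places on probe paths.
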